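# A short proof of existence and sensitivity for generalized mixed implicit equilibrium problems with set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the existence and sensitivity theorems of Huang, Lan and Cho for generalized mixed implicit equilibrium problems in Hilbert spaces. We use their monotonicity, Lipschitz and contraction conditions, assume that the resolvent exists, and impose the constraint as $g(x)\in K$. One iteration bounds the distance to the solution set by an explicit residual. This bound gives existence and, when the data and the resolvent depend regularly on the parameters, the corresponding regularity of the solution set. Examples show that the original statements need these qualifications.

*MSC:* 47H05; 49J40; 49K40

*Keywords:* Mixed implicit equilibrium problem; Set-valued mapping; Wiener–Hopf equation; Error bound; Sensitivity analysis

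## 1. Introduction

Dafermos [3] studied parametric variational inequalities through a fixed point reformulation, and Moudafi [10] carried this method over to mixed equilibrium problems. Huang, Lan and Cho [7] allowed a non-monotone set-valued term $T$ and a nonlinear kernel $\eta$. Their Theorem 3.1 concerns the existence of solutions, and their Theorem 4.1 concerns continuous, uniformly continuous and Lipschitz dependence on parameters. For a related system, see Cho and Petrot [2].

The usual approach to such problems has three stages. One shows that a composite set-valued mapping is a contraction in the Hausdorff metric, applies Nadler's theorem [11], and then compares fixed points for different parameters, either directly or by Lim's lemma [9]; see [4,7,8]. Nadler's theorem requires the composite mapping to have closed values, which does not follow when the values of $T$ are merely closed and bounded.

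In this paper we treat $x$ and the element $u$ of $T(x)$ as independent unknowns and correct them in turn. Each round multiplies a residual by at most a fixed $q<1$. From an arbitrary starting point this gives existence, and from a solution for another parameter it gives sensitivity. These two conclusions need no fixed point theorem, no stability lemma, no inversion of $g$ and no Hausdorff estimate for a composite mapping. The unknown $x$ and the Wiener–Hopf variable $z$ are handled together. The contraction inequality of [7] is not needed, but we prove it as well.

The ingredients are known. Almost nearest points and the geometric series come from Nadler [11]. The mapping $\Phi$ below is the usual one in projection and resolvent algorithms [1,12], and the estimates of Lemma 2.1 also appear in [7]. Decreasing residuals are used in [6,13], and restarting an iteration from a known solution is the idea behind [5,9]. Our contribution is an arrangement in which one two-line estimate yields both theorems.

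The statements printed in [7] need three qualifications, each forced by an example.

1. The constraint is $g(x)\in K$. It gives $x\in K$ when $g(K)=K$, but the inclusion $g(K)\subset K$ is not enough (Remark 2.2).
2. When solutions are not unique, continuity must refer to the solution set, because a continuous solution function need not exist (Example 4.1).
3. Regularity of the resolvent in the parameter, which [7] uses for $x$, is also needed for $z$ (Example 4.2).

## 2. Preliminaries

Let $E$ be a real Hilbert space and $K\subset E$ a nonempty closed convex set. We write $CB(E)$ for the nonempty closed bounded subsets of $E$, and $H$ for the Hausdorff distance between nonempty sets. Products of copies of $E$ carry the sum norm.

The parameter $p=(\lambda,\mu)$ ranges over a product $(P,d)$ of metric spaces $\Lambda$ and $\Omega$. For each $p$ we are given
$$F_p:K\times K\to\mathbb R,\qquad g_p,S_p:E\to E,\qquad N_p,\eta_p:E\times E\to E,\qquad T_p:E\to CB(E).$$
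In [7], $F$ and $g$ depend on $\lambda$ and the other data on $\mu$. The problem is to find $x\in E$ and $u\in T_p(x)$ such that $g_p(x)\in K$ and
$$F_p(g_p(x),y)+\langle N_p(u,S_p(x)),\eta_p(y,g_p(x))\rangle\ge0,\qquad\forall y\in K.\tag{2.1}$$

We make the following assumptions, with positive constants independent of $p$.

**(A1)** $F_p(x,y)+F_p(y,x)\le0$ on $K\times K$, and for all $x,y\in E$,
$$\eta_p(x,y)=-\eta_p(y,x),\qquad \langle x-y,\eta_p(x,y)\rangle\ge\delta\|x-y\|^2,\qquad\|\eta_p(x,y)\|\le\tau\|x-y\|.$$

**(A2)** For a fixed $\rho>0$ and every $z\in E$, there is $w=J_p(z)\in K$ such that
$$\rho F_p(w,y)+\langle w-z,\eta_p(y,w)\rangle\ge0,\qquad\forall y\in K.\tag{2.2}$$

**(A3)** $g_p$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, and $S_p$ is $\sigma$-Lipschitz. $N_p$ is $\kappa$-Lipschitz in its first argument and $\varepsilon$-Lipschitz in its second. For each $u$, the mapping $x\mapsto N_p(u,S_p(x))$ is $\xi$-strongly monotone.

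**(A4)** $H(T_p(x),T_p(x'))\le\gamma\|x-x'\|$ for all $x,x'\in E$.

**(A5)** With $c=\tau/\delta$, $k=\sqrt{1-2\alpha+\beta^2}$ and $\theta=\sqrt{1-2\rho\xi+\rho^2\varepsilon^2\sigma^2}$, we have
$$k<1,\qquad L:=\frac{c\,(k+\theta+\rho\kappa\gamma)}{1-k}<1.$$

**Remark 2.1.** Assumption (A2) is built into the definition of the resolvent in [7, Definition 2.3]. The explicit bounds on $\rho$ in [7, (3.5)] serve only to secure (A5), so we assume (A5) itself.

Put
$$Z_p(x,u)=g_p(x)-\rho N_p(u,S_p(x)).$$

**Lemma 2.1.** *Under (A1)–(A3), the point $J_p(z)$ is unique, $J_p$ is $c$-Lipschitz, $I-g_p$ is $k$-Lipschitz, and*
$$\|Z_p(x,u)-Z_p(x',u')\|\le(k+\theta)\|x-x'\|+\rho\kappa\|u-u'\|.\tag{2.3}$$

**Proof.** Let $w,w'$ solve (2.2) for $z,z'$. Test each inequality with the other solution and add. By (A1),
$$\delta\|w-w'\|^2\le\langle w-w',\eta_p(w,w')\rangle\le\langle z-z',\eta_p(w,w')\rangle\le\tau\|z-z'\|\,\|w-w'\|,$$
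which gives the assertions on $J_p$.

If $f$ is $m$-strongly monotone and $M$-Lipschitz, expanding the square shows that $I-f$ is $\sqrt{1-2m+M^2}$-Lipschitz. Hence $I-g_p$ is $k$-Lipschitz and $I-\rho N_p(u,S_p(\cdot))$ is $\theta$-Lipschitz. Their difference is $\pm Z_p(\cdot,u)$, and $Z_p(x,\cdot)$ is $\rho\kappa$-Lipschitz. This gives (2.3). $\square$

With $w=g_p(x)$ and $z=Z_p(x,u)$, inequality (2.2) is $\rho$ times (2.1). Thus the solutions of (2.1) are the pairs $(x,u)$ occurring in
$$\Sigma(p)=\{(x,u,z):\ u\in T_p(x),\ z=Z_p(x,u),\ g_p(x)=J_p(z)\}.$$
The corresponding $z$ are exactly the solutions of the Wiener–Hopf equation
$$N_p(u,S_p(x))+\rho^{-1}(z-J_p(z))=0,\qquad g_p(x)=J_p(z),\qquad\text{for some }x\in E,\ u\in T_p(x).\tag{2.4}$$

**Remark 2.2.** If $g_p(K)=K$, every solution has $x\in K$, because $g_p$ is injective. In this case $g_p$ need only be given on $K$. Indeed, with $\pi$ the projection onto $K$, the extension $x\mapsto x-\pi x+g_p(\pi x)$ keeps $I-g_p$ $k$-Lipschitz, and no other part of (A3) concerning $g_p$ is used.

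The inclusion $g_p(K)\subset K$ does not suffice. Take $E=\mathbb R$, $K=[0,\infty)$, $F=0$, $\eta(y,x)=y-x$, $T=\{0\}$, $N(u,v)=v$, $g(x)=S(x)=x+1$ and $\rho=1$. Then (A1)–(A5) hold with small $\kappa,\gamma$, but (2.1) fails at $y=0$ for every $x\in K$.

## 3. Existence of solutions

**Theorem 3.1.** *Assume (A1)–(A5). There is a constant $C$, depending only on the constants in these assumptions, with the following property. For every $p\in P$ and $x_0,u_0\in E$, with $z_0=Z_p(x_0,u_0)$, there is $s\in\Sigma(p)$ such that*
$$\|s-(x_0,u_0,z_0)\|\le C\big(\|g_p(x_0)-J_p(z_0)\|+\operatorname{dist}(u_0,T_p(x_0))\big).\tag{3.1}$$
*In particular, (2.1) and (2.4) have solutions. If $T_p$ is single-valued, the solution is unique.*

**Proof.** We omit the index $p$. Let $\Phi(x,u)=x-g(x)+J(Z(x,u))$. By Lemma 2.1,
$$\|\Phi(x,u)-\Phi(x',u')\|\le a\|x-x'\|+b\|u-u'\|,\qquad a=k+c(k+\theta),\quad b=c\rho\kappa.\tag{3.2}$$
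Since $a+b\gamma=k+(1-k)L<1$, we can fix $t>b$ with $q:=a+t\gamma<1$. The residual
$$R(x,u)=\|x-\Phi(x,u)\|+t\operatorname{dist}(u,T(x))$$
is continuous, and it vanishes exactly at the solutions of (2.1).

Given $(x,u)$, choose $u'\in T(x)$ with $b\|u'-u\|\le t\operatorname{dist}(u,T(x))$. This is possible because $t>b$ and $T(x)$ is closed. Put $x'=\Phi(x,u')$. By (3.2) and (A4),
$$\|x'-x\|\le\|\Phi(x,u)-x\|+b\|u'-u\|\le R(x,u),$$
$$R(x',u')=\|\Phi(x,u')-\Phi(x',u')\|+t\operatorname{dist}(u',T(x'))\le q\|x'-x\|\le qR(x,u).$$

Repeat this step from $(x_0,u_0)$, and write $R_0=R(x_0,u_0)$. The three numbers $R(x_n,u_n)$, $\|x_{n+1}-x_n\|$ and $b\|u_{n+1}-u_n\|$ are at most $q^nR_0$. Hence $(x_n,u_n)$ converges to a zero $(x^*,u^*)$ of $R$, and
$$\max\{\|x^*-x_0\|,\ b\|u^*-u_0\|\}\le\frac{R_0}{1-q}.$$
Together with (2.3), this gives (3.1) for $s=(x^*,u^*,Z(x^*,u^*))$.

If $T$ is single-valued, (3.2) gives $\|x-x'\|\le(a+b\gamma)\|x-x'\|$ for any two solutions. So $x=x'$, and $x$ determines $u$ and $z$. $\square$

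The remaining assertion of [7, Theorem 3.1] concerns the mapping
$$G_p(z)=\{Z_p(x,u):u\in T_p(x)\},\qquad x=g_p^{-1}(J_p(z)),$$
whose fixed points are the solutions of (2.4). Here $g_p$ is bijective by Banach's principle, since $I-g_p$ is a contraction. The next result is not used later.

**Theorem 3.2.** *Under (A1)–(A5), $H(G_p(z),G_p(z'))\le L\|z-z'\|$ for all $z,z'\in E$.*

**Proof.** Let $x,x'$ correspond to $z,z'$. Lemma 2.1 gives $(1-k)\|x-x'\|\le\|g_p(x)-g_p(x')\|\le c\|z-z'\|$. For $u\in T_p(x)$, (2.3) and (A4) yield
$$\operatorname{dist}(Z_p(x,u),G_p(z'))\le(k+\theta+\rho\kappa\gamma)\|x-x'\|\le L\|z-z'\|.$$
Now interchange $z$ and $z'$. $\square$

## 4. Sensitivity analysis

**Definition 4.1.** A family of mappings $(f_p)$ is *pointwise continuous* if $p\mapsto f_p(v)$ is continuous for each $v$. It is *continuous, uniformly continuous or Lipschitz in the supremum distance* if $p\mapsto f_p$ has that property for the distance $\sup_v\|f_p(v)-f_{\hat p}(v)\|$. For $T$, the norm is replaced by $H$.

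**Theorem 4.1.** *Assume (A1)–(A5), and consider the five families $g,S,N,T,J$.*

(i) *If they are pointwise continuous, then for every $\hat p\in P$ and $\hat s\in\Sigma(\hat p)$ there is a selection $s(p)\in\Sigma(p)$ that equals $\hat s$ at $\hat p$ and is continuous there. Moreover, $\Sigma$ has closed graph.*

(ii) *If they are continuous (resp. uniformly continuous, Lipschitz) in the supremum distance, then $\Sigma$ is continuous (resp. uniformly continuous, Lipschitz) for $H$. So are the set of solutions $x$ of (2.1) and the set of solutions $z$ of (2.4).*

*In particular, if the solution is unique for each $p$, then the functions $x(\lambda,\mu)$ and $z(\lambda,\mu)$ are continuous in case (i) and have the respective property in case (ii).*

**Proof.** Let $\hat s=(\hat x,\hat u,\hat z)\in\Sigma(\hat p)$ and $\hat v=S_{\hat p}(\hat x)$. The change in the data at this solution is
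$$\begin{aligned}D={}&\|g_p(\hat x)-g_{\hat p}(\hat x)\|+\|S_p(\hat x)-S_{\hat p}(\hat x)\|+\|N_p(\hat u,\hat v)-N_{\hat p}(\hat u,\hat v)\|\\&+H(T_p(\hat x),T_{\hat p}(\hat x))+\|J_p(\hat z)-J_{\hat p}(\hat z)\|.\end{aligned}$$
The point $z_0=Z_p(\hat x,\hat u)$ satisfies $\|z_0-\hat z\|\le(1+\rho+\rho\varepsilon)D$. Since $g_{\hat p}(\hat x)=J_{\hat p}(\hat z)$ and $\hat u\in T_{\hat p}(\hat x)$,
$$\|g_p(\hat x)-J_p(z_0)\|+\operatorname{dist}(\hat u,T_p(\hat x))\le D+c\|z_0-\hat z\|.$$
Theorem 3.1, started at $(\hat x,\hat u)$, therefore gives $s(p)\in\Sigma(p)$ with
$$\|s(p)-\hat s\|\le C'D,\tag{4.1}$$
where $C'$ depends only on the constants in (A1)–(A5).

In case (i), $D\to0$ as $p\to\hat p$, so $s(p)$ is the required selection. The graph of $\Sigma$ is the zero set of $R_p(x,u)+\|z-Z_p(x,u)\|$, where $R_p$ is the residual of Section 3. This function is continuous in $p$ and Lipschitz in $(x,u,z)$ uniformly in $p$. It is thus jointly continuous, and the graph is closed.

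In case (ii), take the supremum over $\hat s$ in (4.1) and interchange $p$ and $\hat p$. Then $H(\Sigma(p),\Sigma(\hat p))$ is at most $C'$ times the sum of the five supremum distances. Coordinate projections do not increase $H$, which finishes the proof. $\square$

**Remark 4.1.** The hypothesis on $J$ can often be read off from $F$ and $\eta$. Let $w=J_{\hat p}(z)$ and $w'=J_p(z)$. In the inequality (2.2) for $w$, tested at $w'$, replace $F_{\hat p},\eta_{\hat p}$ by $F_p,\eta_p$. Adding the inequality for $w'$, tested at $w$, gives
$$\delta\|w-w'\|^2\le\rho\sup_{K\times K}|F_p-F_{\hat p}|+\|z-w\|\sup_{K\times K}\|\eta_p-\eta_{\hat p}\|.$$
So $J$ is pointwise continuous whenever $F$ and $\eta$ are continuous in the supremum distance. If $\eta$ does not depend on $p$, then $J$ inherits continuity or uniform continuity in the supremum distance from $F$.

In both examples below, $g=S=I$ and $\eta(y,x)=y-x$, and (A1)–(A5) hold with small $\gamma$.

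**Example 4.1.** Let $E=K=\mathbb C$, regarded as $\mathbb R^2$, and let $F=0$, $N(u,v)=v-u$ and $\rho=1$. For $\mu$ on the unit circle, put $T_\mu(x)=\{u:u^2=\mu\}$. Then $J=I$, and all the data are Lipschitz in $\mu$. The solutions are $x=u=z$ with $x^2=\mu$. Since the circle has no continuous square root, there is no continuous solution function.

**Example 4.2.** Let $T=\{0\}$, $N(u,v)=v$, $\rho=\frac12$ and $F_\lambda(x,y)=\varphi_\lambda(y)-\varphi_\lambda(x)$, with $\varphi_\lambda$ convex and continuous on $K$. Then $J_\lambda$ is a proximal mapping. The unique solution $x(\lambda)$ minimizes $\varphi_\lambda+\frac12\|\cdot\|^2$ on $K$, and $z(\lambda)=x(\lambda)/2$.

(a) Take $E=K=\ell^2$ with its standard basis $(e_n)$, $\Lambda=\{0\}\cup\{1/n:n\ge1\}$, $\varphi_0=0$ and $\varphi_{1/n}=\langle e_n,\cdot\rangle$. Then $F$ is jointly continuous, but $z(1/n)=-e_n/2$ does not tend to $z(0)=0$.

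(b) Take $E=\mathbb R$, $K=\Lambda=[0,1]$ and $\varphi_\lambda(y)=-\min\{\sqrt\lambda\,y,\lambda\}$. This function is $1$-Lipschitz in each of $y$ and $\lambda$, but $z(\lambda)=\sqrt\lambda/2$ is not Lipschitz.

Hence the first assertion of [7, Theorem 4.1], which places no condition on the parameter dependence of $J$, fails as printed in the continuous and Lipschitz cases.

**Remark 4.2.** The single-valued results [7, Theorems 3.2 and 4.2], which concern the problem of Moudafi [10], correspond to $T=\{0\}$, $N(u,v)=v$ and $\eta(y,x)=y-x$. Their conditions
$$k<\tfrac12,\qquad \xi>2\sigma\sqrt{k(1-k)},\qquad \Big|\rho-\frac{\xi}{\sigma^2}\Big|<\frac{\sqrt{\xi^2-4k(1-k)\sigma^2}}{\sigma^2}$$
give $\theta<1-2k$. So (A5) holds with $c=\varepsilon=1$ and small $\kappa,\gamma$, and Theorems 3.1 and 4.1 apply with a unique solution.

## References

[1] R.P. Agarwal, N.J. Huang, Y.J. Cho, Generalized nonlinear mixed implicit quasi-variational inclusions with set-valued mappings, J. Inequal. Appl. 7 (2002) 807–828.

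[2] Y.J. Cho, N. Petrot, On the system of nonlinear mixed implicit equilibrium problems in Hilbert spaces, J. Inequal. Appl. 2010 (2010), Article ID 437976.

[3] S. Dafermos, Sensitivity analysis in variational inequalities, Math. Oper. Res. 13 (1988) 421–434.

[4] X.P. Ding, C.L. Luo, On parametric generalized quasi-variational inequalities, J. Optim. Theory Appl. 100 (1999) 195–205.

[5] A.L. Dontchev, W.W. Hager, An inverse mapping theorem for set-valued maps, Proc. Amer. Math. Soc. 121 (1994) 481–489.

[6] Y. Feng, S. Liu, Fixed point theorems for multi-valued contractive mappings and multi-valued Caristi type mappings, J. Math. Anal. Appl. 317 (2006) 103–112.

[7] N.J. Huang, H.Y. Lan, Y.J. Cho, Sensitivity analysis for nonlinear generalized mixed implicit equilibrium problems with non-monotone set-valued mappings, J. Comput. Appl. Math. 196 (2006) 608–618.

[8] F.A. Khan, A.M. Alanazi, J. Ali, D.J. Alanazi, Parametric generalized multi-valued nonlinear quasi-variational inclusion problem, Nonlinear Funct. Anal. Appl. 26 (2021) 917–933.

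[9] T.C. Lim, On fixed point stability for set-valued contractive mappings with applications to generalized differential equations, J. Math. Anal. Appl. 110 (1985) 436–441.

[10] A. Moudafi, Mixed equilibrium problems: sensitivity analysis and algorithmic aspect, Comput. Math. Appl. 44 (2002) 1099–1108.

[11] S.B. Nadler Jr., Multi-valued contraction mappings, Pacific J. Math. 30 (1969) 475–488.

[12] M.A. Noor, General variational inequalities, Appl. Math. Lett. 1 (1988) 119–122.

[13] L. Pasicki, Contractions, inwardness, tool theorems, arXiv:2104.12393 (2021).
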